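\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\bs 1}
\newcommand{\ov}{\overline}
\newcommand{\QEDA}{\hfill$\blacksquare$}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Heat-Diffusion under Worst-Case Mobility: A Converse to the Lyapunov Drift Bound for Convex Uniclass Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lyapunov drift analysis gives upper bounds on the delay of dynamic routing. We show that in uniclass networks whose nodes may change places, the exact quadratic drift bound is also a lower bound, network by network. Traffic is divisible, channel states are i.i.d., and rate regions and routing costs are convex. Directed topology, capacities and interference are otherwise arbitrary. The lower bound needs only memoryless random mobility, and it applies to every causal policy, whatever its memory and knowledge of statistics.

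Consequently the drift-minimizing form of Heat-Diffusion (HD) routing is nearly minimax optimal. If each node generates traffic at rate at most $\alpha$, its average backlog under any mobility is at most $1+1/\epsilon$ times the best worst-case backlog at rate $(1+\epsilon)\alpha$, plus a term for arrival variance. A similar guarantee covers the whole tradeoff between delay and routing cost. Without interference, and with independent arrivals, HD is exactly minimax for backlog over every finite horizon. Finally, suppose schedules are matchings that cannot be time-shared, and traffic is constant, uniform and light relative to capacities. Then the minimax backlog equals the total heat of a nonlinear Poisson equation on the directed graph, up to a factor of twice the number of schedules needed to cover the links.
\end{abstract}

\section{Introduction}

Back-Pressure (BP) routing~\cite{TE92} and the drift-plus-penalty method~\cite{Neely} are derived by making the drift of a quadratic Lyapunov function small. This proves throughput optimality and bounds delay and cost from above. It does not tell whether another policy could do much better on the network at hand.

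Banirazi, Jonckheere and Krishnamachari~\cite{BJK} took up that question for uniclass networks, in which all traffic has one destination. Their Heat-Diffusion (HD) policy forwards only a fraction of each queue differential. Under an assumption that relates slot-by-slot optimization to long-run optimization, they argued that HD minimizes delay among queue-based policies, that it is Pareto optimal for delay and quadratic routing cost, and that it follows a nonlinear heat equation on the directed graph. Without some such assumption, the delay statement fails even on a line with two nodes (Sec.~\ref{s:examples}).

We prove minimax versions of these statements, with explicit factors. The network is given up to the identity of its nodes. Nodes may change places, carrying their queues with them, and a policy is judged by its worst case over such mobility. The main step is to show that mobility can turn any queue vector at which the drift is weak into an obstacle for all policies at once.

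{\it Related works---}Drift-based policies are known to be optimal in certain limits, such as heavy traffic under resource pooling~\cite{Stolyar} and large deviations of the Lyapunov function itself~\cite{VL}. Away from these limits BP can be poor: on a static line its backlog can grow quadratically with the number of hops~\cite{BSS}. Exact delay optimality of queue balancing is known for symmetric single-hop systems~\cite{TE93,KJ}.

Three minimax results are closest to ours. Awerbuch, Berenbrink, Brinkmann and Scheideler~\cite{ABBS} bound the backlog of balancing for one receiver in an adversarial network, and show that no online algorithm has an essentially better worst-case bound. Liu, Tan and Xu~\cite{LTX} prove finite-time minimax bounds over a class of scheduling problems, and analyze the policy that minimizes the full quadratic drift. These two lower bounds concern the hardest members of a class, whereas ours holds separately for each convex network. Banerjee, Deo-Campo Vuong and Kleinberg~\cite{BDK} use majorization and a relabeling adversary to prove minimax optimality of water-filling in online allocation.

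We use the least majorized flows of Veinott~\cite{Veinott} and Fujishige~\cite{Fujishige}. Comparison with a competitor at a slightly higher load is a form of resource augmentation~\cite{KP}.

{\it Contributions---}Throughout, traffic is divisible and channel states are i.i.d.

{\it (Converse)} On every convex network, the drift bound is a lower bound on the worst-case weighted backlog plus cost of every policy (Th.~\ref{t:converse}). It suffices that currently connected nodes exchange places at random, with no regard to queues or routing decisions.

{\it (Delay)} Give HD a load margin $1+\epsilon$ on a convex network. Up to a variance term, it is then within a factor $1+1/\epsilon$ of minimax. This holds for total backlog when each node's rate is bounded, and for the longest queue when the total rate is bounded (Th.~\ref{t:delay}). The factor does not depend on size, degree, capacities or interference. For total backlog under a bound on total arrivals, a variant of HD is within a constant factor given a logarithmic load margin (Th.~\ref{t:power}). Without interference, and with independent arrivals, HD is exactly minimax (Th.~\ref{t:exact}).

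{\it (Pareto)} On a convex network with bounded node rates and a load margin, tuning one parameter approximates every achievable worst-case pair of delay and cost. The cost factor can be arbitrarily close to one, at the price of a larger delay factor (Th.~\ref{t:pareto}).

{\it (Heat)} For matching schedules and constant uniform traffic within a capacity margin, the thermal model of~\cite{BJK} gives the minimax backlog up to a factor $2\chi$, where $\chi$ schedules cover the links (Th.~\ref{t:heat}). HD can lose a factor nearly linear in $\chi$, so the converse needs convexity (Th.~\ref{t:bundle}).

{\it Organization---}Sections~\ref{s:prelim} and~\ref{s:policy} give the model and the policy. Section~\ref{s:key} states the drift bound and Sec.~\ref{s:converse} its converse. Sections~\ref{s:delay}--\ref{s:pareto} treat delay, the heat equation and the Pareto tradeoff. All theorems and lemmas are proved in the Appendix.

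{\it Notation---}Vectors and matrices are bold. The symbols $\preccurlyeq$, $\min$, $(\cdot)^+$ and powers act entrywise, and $\|\cdot\|$ is the Euclidean norm. For a vector $\bs q$ and a link $ij$ we write $q_{ij}:=q_i-q_j$, with $q_d:=0$ at the destination. For a process $x(t)$,
\[
\ov x:=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E\,x(t).
\]

\section{Preliminaries}\label{s:prelim}

There are $n$ {\it sites} and a fixed destination $d$. Each site is occupied by one mobile node with a queue. A finite set $\mathcal E$ of directed links, possibly parallel, joins sites to other sites or to $d$. For a vector $\bs f\succcurlyeq\bs0$ of link transmissions, $\bs o(\bs f)$ lists the outflows of the sites and $\bs B\bs f$ lists outflow minus inflow. Thus $\bs B$ is the incidence matrix without the row of $d$.

Channel states $S(t)$ are i.i.d.\ on a finite set, each with positive probability. State $S$ has a closed {\it rate region} $\cF_S\subset\mathbb R_+^{\mathcal E}$. It contains $\bs 0$, and with any $\bs f$ it contains all $\bs g$ with $\bs0\preccurlyeq\bs g\preccurlyeq\bs f$. State $S$ also has a continuous, convex, nondecreasing {\it routing cost} $c_S(\bs f)$ with $c_S(\bs0)=0$. The main example is the quadratic cost $\sum_{ij}\rho_{ij}(S)f_{ij}^2$. The transmissions available at queue vector $\bs q$ form the compact set
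\[
\cF_S(\bs q):=\{\bs f\in\cF_S:\ \bs o(\bs f)\preccurlyeq\bs q\}.
\]
A link is {\it on} in state $S$ if some member of $\cF_S$ uses it. The {\it clusters} of $S$ are the connected components formed by the sites and the links that are on, with directions ignored and $d$ removed.

\begin{definition}
A network is {\it convex} if every $\cF_S$ is convex. It is {\it interference-free} if $\cF_S=\{\bs0\preccurlyeq\bs f\preccurlyeq\bs\mu(S)\}$ for capacities $\mu_{ij}(S)\in[0,\infty]$. It is a {\it matching network} if $\cF_S$ consists of those $\bs 0\preccurlyeq\bs f\preccurlyeq\bs\mu(S)$ that are supported on a schedule from a given family, and no schedule has two links that share a site.
\end{definition}

Any interference model gives a convex network when schedules can be time-shared within a slot. The K-hop models without time-sharing, as used in~\cite{BJK}, give matching networks.

\begin{remark}
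A link may stand for a multihop route. Link loads are nonnegative linear functions of route flows, so convexity and the other assumptions are preserved. A slot can therefore be a long frame, over which positions and channels are constant and traffic makes many hops. Arrivals and backlog are then counted at frame boundaries.
\end{remark}

In slot $t$ a {\it policy} sees $S(t)$ and the whole past, and chooses $\bs f(t)\in\cF_{S(t)}(\bs q(t))$. It may be centralized and randomized. Then the nodes move and new traffic arrives:
\begin{equation}\label{e:dyn}
\bs q(t+1)=\bs P(t)\bigl(\bs q(t)-\bs B\bs f(t)\bigr)+\bs a(t),\qquad \bs q(0)=\bs 0 .
\end{equation}
Here queues and arrivals are indexed by sites, and $\bs P(t)$ is a permutation matrix. Put $Q(t):=\one^\top\bs q(t)$ and $R(t):=c_{S(t)}(\bs f(t))$. At a given arrival rate, $\ov Q$ measures average delay by Little's law.

A {\it traffic set} is a compact convex set $\cA\subset\mathbb R^n_+$ that contains a strictly positive vector.

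\begin{definition}
A {\it scenario} for $\cA$ is a rule that chooses $\bs P(t)$, and then the law of $\bs a(t)\succcurlyeq\bs0$, in view of everything up to and including $\bs f(t)$. That law has its mean in $\cA$, and the sum of its coordinate variances is at most a constant $v$. The next channel state is independent of all these.
\end{definition}

\begin{definition}
A {\it stirring scenario} for $\cA$ has a constant arrival vector $\bs a\in\cA$. In each slot, $\bs P(t)$ is drawn afresh from a law that depends only on $S(t)$, and it maps each cluster of $S(t)$ to itself.
\end{definition}

Under stirring, the channel state and the placement of the nodes form a finite Markov chain that no policy can influence. If clusters are small, nodes make only short moves. If the network is connected in every slot, they may make long ones.

\subsection{Problem Statement}

For a running cost $g$, such as $Q$, our benchmark is
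\[
\OPT_{\cA}[g]:=\sup_{\text{stirring scenarios for }\cA}\ \ \inf_{\text{policies}}\ \ov g .
\]
We write $\OPT_\alpha$ when $\cA=\{\alpha\one\}$. The policy in this definition is tailored to the scenario, so no single policy can guarantee less than $\OPT_\cA[g]$. We seek one policy, using no statistics, that stays near this value in {\it all} scenarios.

Each traffic set has an associated measure of backlog,
\[
|\bs q|_\cA:=\max_{\bs a\in\cA}\bs a^\top\bs q .
\]
For $\cA=[0,\alpha]^n$ or $\cA=\{\alpha\one\}$ it is $\alpha Q$. For $\cA_\lambda:=\{\bs a\succcurlyeq\bs0:\one^\top\bs a\leqslant\lambda\}$ it is $\lambda L$, where $L:=\max_i q_i$ is the longest queue.

\section{Heat-Diffusion (HD) Policy}\label{s:policy}

\subsection{HD Algorithm}

Fix $\beta\geqslant0$. At queue vector $\bs q$ and channel state $S$, the policy that we call HD chooses $\bs f\in\cF_S(\bs q)$ to maximize
\begin{equation}\label{e:G}
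G_S(\bs f,\bs q):=\|\bs q\|^2-\|\bs q-\bs B\bs f\|^2-\beta\,c_S(\bs f).
\end{equation}
At $\beta=0$ this is the functional $G$ of~\cite{BJK}. Unlike BP, it keeps the second-order part of the drift, as does the policy of~\cite{LTX}. On a convex network the maximization is a convex program.

On a matching network with quadratic cost, it takes three steps. Let $\vartheta_{ij}:=1$ if $j=d$ and $\vartheta_{ij}:=2$ otherwise. Put
\begin{equation}\label{e:phi}
\phi_{ij}:=1/(\vartheta_{ij}+\beta\rho_{ij})
\end{equation}
for links that are on, and $\phi_{ij}:=0$ for the others, which get weight zero.
\begin{enumerate}
\item {\it Weighting:} For each link that is on, set $\hat f_{ij}:=\min\{\phi_{ij}q_{ij}^+,\mu_{ij}\}$ and $w_{ij}:=2q_{ij}\hat f_{ij}-\hat f_{ij}^{\,2}/\phi_{ij}$.
\item {\it Scheduling:} Choose a schedule of maximum total weight.
\item {\it Forwarding:} Send $\hat f_{ij}$ over each scheduled link.
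\end{enumerate}

\begin{remark}\label{r:orig}
We call the algorithm of~\cite{BJK} the {\it original HD}. At $\beta=0$ it forwards the same amounts $\hat f_{ij}$, but it schedules with the weights $w_{ij}/\vartheta_{ij}$. For positive $\beta$ it averages the conductances $1/\vartheta_{ij}$ and $1/\rho_{ij}$, whereas \eqref{e:phi} adds resistances.
\end{remark}

\subsection{Illustrative Examples}\label{s:examples}

In these examples $\beta=0$, capacities are unlimited and arrivals are deterministic.

{\it Static line:} Take $2\to1\to d$ with one active link per slot, no mobility, and one unit arriving at site 2 in each slot. Under the original HD, $(q_2,q_1)$ converges to the cycle $(4,0),(3,2)$, so $\ov Q=4.5$. Now empty site 1 whenever it is nonempty, and site 2 otherwise. This gives the cycle $(2,0),(1,2)$ and $\ov Q=2.5$. So HD is not optimal scenario by scenario.

{\it Mobile line:} Take $n\to\cdots\to1\to d$ with all links on, no interference, and rate $\alpha$ at each node. If site $i$ forwards the fraction $(n+1-i)/n$ of its queue, it is left with $\frac{i-1}nq_i+\frac{n-i}nq_{i+1}$. By Cauchy--Schwarz this lowers $\|\bs q\|^2$ by at least $\|\bs q\|^2/n$. Theorem~\ref{t:key} with $\epsilon=1$ then gives $\ov Q\leqslant2\alpha n^2$ for HD under any mobility. Delay is linear in $n$.

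{\it Intermittent mobile line:} On the same line, let either the odd or the even links be on, with equal probability. Theorem~\ref{t:heat} applies with $\chi=1$ and $H=\alpha(4n^3+2n)/3$. It gives $\OPT_\alpha[Q]\geqslant H/2$, while HD guarantees $2H$. Here quadratic delay is unavoidable, even though nodes swap only with their neighbors.

\section{Key Property of HD Policy}\label{s:key}

Define the {\it dissipation} at a queue vector $\bs h$, and the {\it drift bound} of a traffic set, by
\begin{equation}\label{e:Psi}
D(\bs h):=\E_S\max_{\bs f\in\cF_S(\bs h)}G_S(\bs f,\bs h),
\qquad
\Psi(\cA):=\sup_{\bs h\succcurlyeq\bs0}\bigl\{2|\bs h|_\cA-D(\bs h)\bigr\}.
\end{equation}
Both depend on $\beta$. They describe a single slot and make no reference to mobility. The next theorem is the usual drift-plus-penalty estimate~\cite{Neely}, with the exact quantity $\Psi$ in place of the usual constant.

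\begin{theorem}[HD Key Property]\label{t:key}
On any network, in every scenario for $\cA$ and for every $\epsilon>0$, HD satisfies
\[
\ov{2\epsilon|\bs q|_\cA+\beta R}\ \leqslant\ \Psi\bigl((1+\epsilon)\cA\bigr)+v .
\]
\end{theorem}

\begin{remark}
Suppose some $\bs g_S\in\cF_S$ satisfy $\E_S\bs B\bs g_S\succcurlyeq\alpha\one$. Given $\bs h$, silence the sites with $h_i<o_i(\bs g_S)$. This makes $\bs g_S$ available at $\bs h$ and lowers $\bs h^\top\bs B\bs g_S$ by at most $\|\bs o(\bs g_S)\|^2$. Hence $\Psi(\{\alpha\one\})<\infty$. So HD is stable under any mobility at every uniform rate below the capacity of the immobile network.
\end{remark}

\section{Converse to the Drift Bound}\label{s:converse}

The vector $\bs h$ in \eqref{e:Psi} is arbitrary, and a good policy might never come near it. Such a policy might also increase $\|\bs q\|^2$ on purpose, for instance by gathering traffic at one node. Three lemmas deal with these difficulties. Let $\cM_S$ be the set of doubly stochastic matrices that are block diagonal along the clusters of $S$.

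\begin{lemma}\label{l:level}
Fix a state $S$ and a vector $\bs u\succcurlyeq\bs0$.
\begin{enumerate}
\item[(i)] If $\bs u\preccurlyeq\bs z$ and $\bs f\in\cF_S(\bs z)$, then some $\bs g\in\cF_S(\bs u)$ satisfies $\bs g\preccurlyeq\bs f$ and $\bs u-\bs B\bs g\preccurlyeq\bs z-\bs B\bs f$.
\item[(ii)] Let $\bs\mu\in[0,\infty]^{\mathcal E}$ vanish on the links that are not on. Let $\bs f^*$ minimize $\|\bs u-\bs B\bs f\|$ subject to $\bs0\preccurlyeq\bs f\preccurlyeq\bs\mu$ and $\bs o(\bs f)\preccurlyeq\bs u$. For every $\bs f$ obeying these constraints, some $\bs M\in\cM_S$ satisfies $\bs u-\bs B\bs f^*\preccurlyeq\bs M(\bs u-\bs B\bs f)$.
\end{enumerate}
\end{lemma}

Part (ii) is a case of the least majorized flow property~\cite{Veinott,Fujishige}. It is here that the single traffic class is essential.

For later use we allow exponents $1<p\leqslant2$. Put $W_p(\bs q):=\sum_iq_i^p$ and
\begin{gather*}
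D_{p,S}(\bs h):=\max_{\bs f\in\cF_S(\bs h)}\bigl\{W_p(\bs h)-W_p(\bs h-\bs B\bs f)-\beta c_S(\bs f)\bigr\},\qquad D_p:=\E_SD_{p,S},\\
\bs y(\bs h,\bs z):=p\,\bigl(\bs h^{p-1}-\bs z^{p-1}\bigr)^+ .
\end{gather*}
Thus $D_2=D$. The vector $\bs y$ puts a price on the sites where $\bs z$ falls short of $\bs h$. The next lemma says that stirring can undo any decision made at $\bs z$, as valued at these prices, except for its cost and the dissipation available at $\bs h$.

\begin{lemma}\label{l:undo}
Let $\bs h,\bs z\succcurlyeq\bs0$ and $\bs f\in\cF_S(\bs z)$. Then some $\bs M\in\cM_S$ satisfies
\[
\bs y(\bs h,\bs z)^\top\bigl(\bs z-\bs M(\bs z-\bs B\bs f)\bigr)\leqslant D_{p,S}(\bs h)+\beta c_S(\bs f).
\]
\end{lemma}

This matrix depends on the decision it has to undo, while a stirring law must be fixed in advance. An equilibrium argument removes the dependence.

\begin{lemma}\label{l:eq}
Let the network be convex, and let $N(\bs q)$ be either $2|\bs q|_\cA$ or $\one^\top\bs q$. Suppose $\OPT_\cA[N(\bs q)+\beta R]<J<\infty$. Then for every $\bs h\succcurlyeq\bs0$ there are $\bs z\succcurlyeq\bs0$ and $C\geqslant0$ such that
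\[
N(\bs z)+\beta C\leqslant J
\qquad\text{and}\qquad
|\bs y(\bs h,\bs z)|_\cA\leqslant D_p(\bs h)+\beta C .
\]
\end{lemma}

\begin{theorem}[Drift Converse]\label{t:converse}
For every convex network, every traffic set $\cA$ and every $\beta\geqslant0$,
\[
\OPT_\cA\bigl[\,2|\bs q|_\cA+\beta R\,\bigr]\ \geqslant\ \Psi(\cA).
\]
Consequently, with $\cA':=(1+\epsilon)\cA$ for any $\epsilon>0$, HD satisfies in every scenario for $\cA$
\begin{equation}\label{e:main}
\ov{2\epsilon|\bs q|_\cA+\beta R}\ \leqslant\ \OPT_{\cA'}\bigl[\,2(1+\epsilon)|\bs q|_\cA+\beta R\,\bigr]+v .
\end{equation}
\end{theorem}

Theorems~\ref{t:key} and~\ref{t:converse} thus bracket the value of an infinite-horizon stochastic game by a one-slot variational problem, evaluated at two nearby loads.

\section{HD Minimax Delay at $\beta=0$}\label{s:delay}

\subsection{Convex Networks}

\begin{theorem}[HD Near-Minimax Delay]\label{t:delay}
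Let the network be convex, $\beta=0$ and $\epsilon>0$. In every scenario for $[0,\alpha]^n$, HD satisfies
\[
\ov Q\leqslant\Bigl(1+\frac1\epsilon\Bigr)\OPT_{(1+\epsilon)\alpha}[Q]+\frac{v}{2\epsilon\alpha}.
\]
In every scenario for $\cA_\lambda$, it satisfies
\[
\ov L\leqslant\Bigl(1+\frac1\epsilon\Bigr)\OPT_{\cA_{(1+\epsilon)\lambda}}[L]+\frac{v}{2\epsilon\lambda}.
\]
\end{theorem}

One policy meets these bounds for all $\alpha$, $\lambda$ and $\epsilon$. For Poisson arrivals of unit packets at rate $\alpha$, the variance term in the first bound is $1/(2\epsilon)$ packets per node.

When traffic may concentrate at a few nodes, Th.~\ref{t:delay} compares only the longest queues. Total backlog can then be compared by lowering the exponent, at the price of a logarithmic load margin. Small exponents were proposed for switches in~\cite{SW}, a suggestion discussed in~\cite{BJK}.

\begin{theorem}[Arbitrarily Placed Traffic]\label{t:power}
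Let the network be convex, $n\geqslant2$ and $p:=1+1/\ln(2n)$. Suppose $\one^\top\bs a(t)\leqslant\lambda$ in every slot. Under any mobility, the policy that minimizes $W_p(\bs q-\bs B\bs f)$ over $\cF_S(\bs q)$ satisfies
\[
\ov Q\leqslant22\,\OPT_{\cA_{\lambda'}}[Q],\qquad \lambda':=22\lambda\ln(2n).
\]
\end{theorem}

\subsection{Interference-Free Networks}

Without interference, neither a factor nor a load margin is needed. This case includes networks in which an independent random access layer selects the active links. The proof uses convexity and symmetry of the value function, an idea familiar from single-hop balancing~\cite{KJ}.

\begin{theorem}[HD Exact Minimax Delay]\label{t:exact}
Let the network be interference-free. Let each $\bs a(t)$ be independent of all that precedes it, with any given law of finite mean. For every horizon $T$, HD with $\beta=0$ minimizes over all policies the supremum of $\sum_{t=0}^{T}\E\,Q(t)$ over all mobility rules.
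\end{theorem}

If the links that are on always form a matching, this policy is exactly the forwarding rule $f_{ij}=\min\{q_{ij}^+/\vartheta_{ij},\mu_{ij}\}$ of~\cite{BJK}.

\section{Wireless Network Thermodynamics}\label{s:heat}

We turn to matching networks with quadratic cost, which need not be convex. Give link $ij$ the conductance $\sigma_{ij}:=\E_S\,\phi_{ij}(S)$. Assume that each site has a directed path to $d$ along links of positive conductance. The nonlinear Poisson equation of~\cite{BJK}, with uniform sources, is
\begin{equation}\label{e:poisson}
\bs B\,\mathrm{diag}(\bs\sigma)\,(\bs B^\top\bs h)^+=\alpha\one .
\end{equation}
It has a solution $\bs h\succcurlyeq\bs0$, as shown in the Appendix. Call $H:=\one^\top\bs h$ the {\it total heat}. The ratio $H/\alpha$ is a directed analogue of torsional rigidity.

\begin{theorem}[Total Heat as Minimax Backlog]\label{t:heat}
In this setting, suppose each node receives exactly $\alpha$ in each slot. Suppose that in each state the links that are on can be covered by $\chi$ schedules.
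\begin{enumerate}
\item[(i)] There is one mobility rule, which observes the queues, under which every policy has $\ov{2\alpha Q+\beta R}\geqslant\alpha H$. If $\beta=0$, every policy has $\ov Q\geqslant H$ under this rule. If $\chi=1$, then also $\OPT_\alpha[2\alpha Q+\beta R]\geqslant\alpha H$.
\item[(ii)] Suppose $2\chi\,\phi_{ij}(S)\,h_{ij}^+\leqslant\mu_{ij}(S)$ for all links and states. Then under any mobility HD has $\ov{2\alpha Q+\beta R}\leqslant4\chi\alpha H$. At $\beta=0$ the same holds for the original HD, with $2\chi$ in place of $\chi$ in both hypothesis and conclusion.
\end{enumerate}
\end{theorem}

At $\beta=0$, and under the capacity condition, the minimax backlog therefore lies between $H$ and $2\chi H$. That condition asks the heat flow to fit within the capacities with a margin, much as in~\cite{BJK}. For bounded degree and a fixed K-hop model, $\chi$ is a constant. In dense networks the dependence on $\chi$ is real, because a policy can gather traffic and deliver it in a single activation.

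\begin{theorem}[Necessity of Convexity]\label{t:bundle}
Take $n=2^k$ sites, with all possible links always on and of unlimited capacity. Let each site, and also $d$, belong to at most one active link, so that $\chi\leqslant2(n+1)$. Let each node receive $\alpha$ per slot. Under any mobility, some policy has $\ov Q\leqslant2(k+1)n\alpha$, while both forms of HD at $\beta=0$ have $\ov Q\geqslant n^2\alpha/2$. In particular, Th.~\ref{t:converse} fails for this nonconvex network when $n$ is large.
\end{theorem}

\section{Approximate Pareto Optimality}\label{s:pareto}

Call a pair of positive numbers $(Q_0,R_0)$ {\it attainable at rate $\alpha$} if in each stirring scenario for $\{\alpha\one\}$ some policy has $\ov Q\leqslant Q_0$ and $\ov R\leqslant R_0$. This includes every pair that a single policy can guarantee under all mobility.

\begin{theorem}[HD Approximate Pareto Optimality]\label{t:pareto}
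Let the network be convex, let $\epsilon,\delta>0$, and let $(Q_0,R_0)$ be attainable at rate $(1+\epsilon)\alpha$. Put
\[
Q_1:=\Bigl(1+\frac1\epsilon\Bigr)Q_0+\frac v{2\epsilon\alpha},
\qquad
\beta:=\frac{2\epsilon\alpha Q_1}{\delta R_0}.
\]
Then in every scenario for $[0,\alpha]^n$, HD satisfies
\[
\ov R\leqslant(1+\delta)R_0,\qquad \ov Q\leqslant(1+1/\delta)\,Q_1 .
\]
If the network is interference-free, all capacities are $0$ or $\infty$, and the cost is quadratic, then no load margin is needed. For every $\beta\geqslant0$, HD then satisfies
\[
\ov{2\alpha Q+\beta R}\leqslant4\,\OPT_\alpha[2\alpha Q+\beta R]+v .
\]
\end{theorem}

\section{Conclusion}

On a convex uniclass network, the exact quadratic drift bound measures a difficulty that every policy faces under worst-case mobility. Given a small load margin, a bound on each node's rate and an allowance for arrival variance, neither memory nor statistical knowledge improves on HD by more than a factor independent of the network.

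These are worst-case statements. A policy tailored to a mild mobility pattern can still beat HD. We have not determined whether the logarithmic load margin in Th.~\ref{t:power} is necessary, nor what replaces Lem.~\ref{l:level} when there are several destinations.

\section*{Appendix\\Proof of Theorems and Lemmas}

We use one observation repeatedly. If $\ov Q<\infty$, then $\E\,Q(T)$ is bounded along some sequence $T\to\infty$. Along that sequence,
\begin{equation}\label{e:subseq}
\E\,\bs q(T)/T\to\bs0 .
\end{equation}

\subsection*{Proof of Theorem~\ref{t:key} (HD Key Property)}

Write $|\cdot|$ for $|\cdot|_\cA$, and assume that $\Psi:=\Psi((1+\epsilon)\cA)$ is finite. The function $Y(\bs q):=\|\bs q\|^2-2|\bs q|$ is bounded below.

Let $\bs x:=\bs P(t)(\bs q(t)-\bs B\bs f(t))$. Condition on everything before the arrival $\bs a(t)$, and let $\bs m\in\cA$ be its conditional mean. Under this conditioning,
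\[
\E\|\bs q(t+1)\|^2\leqslant\|\bs x+\bs m\|^2+v,
\qquad
\E|\bs q(t+1)|\geqslant\bs m^\top(\bs x+\bs m).
\]
Hence the conditional mean of $Y(\bs q(t+1))$ is at most $\|\bs x\|^2+v$.

Permutations preserve the norm, and $S(t)$ is independent of $\bs q(t)$. Taking full expectations and using \eqref{e:G} and \eqref{e:Psi},
\begin{align*}
\E\,Y(\bs q(t+1))
&\leqslant\E\bigl[\|\bs q(t)\|^2-D(\bs q(t))-\beta R(t)\bigr]+v\\
&\leqslant\E\bigl[Y(\bs q(t))-2\epsilon|\bs q(t)|-\beta R(t)\bigr]+\Psi+v .
\end{align*}
Sum over $t<T$, divide by $T$ and let $T\to\infty$. \QEDA

\subsection*{Proof of Lemma~\ref{l:level}}

(i) Put $g_{ij}:=f_{ij}u_i/z_i$, with $g_{ij}:=0$ if $z_i=0$. Then $\bs g\preccurlyeq\bs f$ and $\bs o(\bs g)\preccurlyeq\bs u$. Each site keeps no more than before and receives no more than before.

(ii) Put $\bs x^*:=\bs u-\bs B\bs f^*$ and $\bs x:=\bs u-\bs B\bs f$. Fix a cluster $K$ and a level $\ell\geqslant0$, and let $A:=\{i\in K:x_i^*>\ell\}$. We claim that $\bs f^*$ minimizes the total amount that ends up in $A$.

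Only sites of $K$ contribute to that amount. Each site $i\in K$ divides $u_i$ among its options, independently of the other sites. Its options are to keep traffic, without limit, or to send it over a link, up to the capacity. Every option of positive capacity ends in $K\cup\{d\}$.

Suppose $i$ does not minimize its contribution to $A$. Then it puts a positive amount on an option ending at some $k\in A$, and it has spare room on an option ending at some $j\notin A$. We have $x^*_k>\ell\geqslant x^*_j$, with $x_d^*=0$. Shifting a small amount $\eta$ between these options changes $\|\bs x^*\|^2$ by $-2\eta(x_k^*-x_j^*)+O(\eta^2)<0$. This contradicts the choice of $\bs f^*$ and proves the claim.

It follows that
\[
\sum_{i\in K}(x_i^*-\ell)^+=\sum_{i\in A}(x_i^*-\ell)\leqslant\sum_{i\in A}(x_i-\ell)\leqslant\sum_{i\in K}(x_i-\ell)^+ .
\]
The sum of the $m$ largest entries of a nonnegative vector $\bs x$ is $\min_{\ell\geqslant0}\{m\ell+\sum_i(x_i-\ell)^+\}$. So on $K$, each such sum for $\bs x^*$ is at most the one for $\bs x$. This relation is weak majorization. It holds exactly when the first vector is entrywise at most a doubly stochastic image of the second~\cite{MOA}. Combine the matrices obtained for the different clusters. \QEDA

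\subsection*{Proof of Lemma~\ref{l:undo}}

Put $\bs u:=\min\{\bs z,\bs h\}$ and $\bs y:=\bs y(\bs h,\bs z)$. Then
\[
\bs y=\nabla W_p(\bs h)-\nabla W_p(\bs u)\succcurlyeq\bs0,\qquad \bs y^\top\bs z=\bs y^\top\bs u .
\]
Take $\bs g$ from Lem.~\ref{l:level}(i). Apply Lem.~\ref{l:level}(ii) to $\bs u$ with capacities $\bs\mu=\bs g$, and put $\bs b:=\bs B\bs f^*$.

Comparing $\bs f^*$ with $\bs g$ gives $\bs M\in\cM_S$ with $\bs u-\bs b\preccurlyeq\bs M(\bs u-\bs B\bs g)\preccurlyeq\bs M(\bs z-\bs B\bs f)$. Therefore
\begin{equation}\label{e:undo1}
\bs y^\top\bigl(\bs z-\bs M(\bs z-\bs B\bs f)\bigr)\leqslant\bs y^\top\bs b .
\end{equation}
Comparing $\bs f^*$ with $\bs0$ gives $\bs u-\bs b\preccurlyeq\bs M'\bs u$ for a doubly stochastic $\bs M'$. Since $W_p$ is symmetric, convex and nondecreasing,
\begin{equation}\label{e:undo2}
W_p(\bs u-\bs b)\leqslant W_p(\bs u).
\end{equation}

For $\kappa\geqslant0$, the function $(x+\kappa)^p-x^p$ is concave on $x\geqslant0$, because $x^{p-1}$ is concave. Hence $\bs x\mapsto W_p(\bs x+\bs h-\bs u)-W_p(\bs x)$ is concave on $\mathbb R_+^n$. Its gradient at $\bs u$ is $\bs y$. The tangent inequality at $\bs u$, evaluated at $\bs u-\bs b$, reads
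\[
\bs y^\top\bs b\leqslant\bigl[W_p(\bs h)-W_p(\bs h-\bs b)\bigr]-\bigl[W_p(\bs u)-W_p(\bs u-\bs b)\bigr].
\]
The second bracket is nonnegative by \eqref{e:undo2}. Since $\bs f^*\preccurlyeq\bs f$ and $\bs o(\bs f^*)\preccurlyeq\bs u\preccurlyeq\bs h$, we have $\bs f^*\in\cF_S(\bs h)$ and $c_S(\bs f^*)\leqslant c_S(\bs f)$. So the first bracket is at most $D_{p,S}(\bs h)+\beta c_S(\bs f)$. Combine this with \eqref{e:undo1}. \QEDA

\subsection*{Proof of Lemma~\ref{l:eq}}

Fix $\bs h$ and consider an auxiliary two-player game. The first player chooses $(\bs z,(\bs f_S)_S)$ from
\[
X:=\bigl\{\bs z\succcurlyeq\bs0,\ \ \bs f_S\in\cF_S(\bs z)\text{ for all }S,\ \ N(\bs z)+\beta\,\E_Sc_S(\bs f_S)\leqslant J\bigr\}.
\]
This set contains the origin. It is convex because the network is convex. It is compact because $N(\bs z)$ is at least a positive multiple of $\one^\top\bs z$. The second player chooses $\bs a\in\cA$ and a matrix $\bs M_S\in\cM_S$ for each $S$. Define the residual
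\[
\bs r:=\E_S\,\bs M_S(\bs z-\bs B\bs f_S)+\bs a-\bs z .
\]
The first player's payoff is $-\|\bs r\|$, and the second player's is $\bs y(\bs h,\bs z)^\top\bs r$.

The strategy sets are nonempty, compact and convex. Each payoff is jointly continuous, and concave in that player's own choice. Such a game has a pure Nash equilibrium~\cite{Rosen}. Fix one, and mark its components with a star.

We show that $\bs r^*=\bs0$. By Birkhoff's theorem, applied to each cluster, $\bs M_S^*$ is the mean of a random permutation matrix that preserves the clusters of $S$. Together with $\bs a^*$, these laws define a stirring scenario. By hypothesis, some policy has $\ov{N(\bs q)+\beta R}<J$ in it. For that policy put
\[
\bs z^T:=\frac1T\sum_{t<T}\E\,\bs q(t),\qquad
\bs f_S^T:=\frac1T\sum_{t<T}\E\bigl[\bs f(t)\mid S(t)=S\bigr].
\]
Since $S(t)$ is independent of $\bs q(t)$, and $\cF_S$ is closed and convex, $\bs f^T_S\in\cF_S(\bs z^T)$. By Jensen's inequality, $(\bs z^T,(\bs f_S^T)_S)\in X$ for all large $T$.

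Given $S(t)$, the matrix $\bs P(t)$ is independent of $\bs q(t)$ and $\bs f(t)$. Averaging \eqref{e:dyn} therefore shows that the residual of this point, against the second player's equilibrium choice, is $\E\,\bs q(T)/T$. By \eqref{e:subseq}, the first player can make the residual arbitrarily small. Since the equilibrium choice is a best response, $\bs r^*=\bs0$.

The second player's equilibrium payoff is thus zero. Put $\bs y:=\bs y(\bs h,\bs z^*)$ and $C:=\E_Sc_S(\bs f_S^*)$. That player could instead choose $\bs a$ with $\bs a^\top\bs y=|\bs y|_\cA$, together with the matrices that Lem.~\ref{l:undo} provides for $\bs z^*$ and each $\bs f_S^*$. This deviation earns at least $|\bs y|_\cA-D_p(\bs h)-\beta C$, which is therefore at most zero. The other required inequality holds because the first player's choice lies in $X$. \QEDA

\subsection*{Proof of Theorem~\ref{t:converse} (Drift Converse)}

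Assume the benchmark is finite, and let $J$ be any larger number. Fix $\bs h\succcurlyeq\bs0$ and apply Lem.~\ref{l:eq} with $p=2$ and $N=2|\cdot|_\cA$. Here $\bs y=2(\bs h-\bs z)^+$, so $2\bs h\preccurlyeq\bs y+2\bs z$. Since $|\cdot|_\cA$ is monotone and subadditive,
\[
2|\bs h|_\cA\leqslant|\bs y|_\cA+2|\bs z|_\cA\leqslant D(\bs h)+\beta C+N(\bs z)\leqslant D(\bs h)+J .
\]
Thus $\Psi(\cA)\leqslant J$, which proves the first statement. Applying it to $\cA'$ and using Th.~\ref{t:key} gives \eqref{e:main}. \QEDA

\subsection*{Proof of Theorem~\ref{t:delay} (HD Near-Minimax Delay)}

For any $\alpha'>0$, the sets $[0,\alpha']^n$ and $\{\alpha'\one\}$ have the same drift bound. So for every $\beta\geqslant0$, Theorems~\ref{t:key} and~\ref{t:converse} give, in every scenario for $[0,\alpha]^n$,
\begin{equation}\label{e:uniform}
\ov{2\epsilon\alpha Q+\beta R}\leqslant\OPT_{(1+\epsilon)\alpha}\bigl[2(1+\epsilon)\alpha Q+\beta R\bigr]+v .
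\end{equation}
Set $\beta=0$ and divide by $2\epsilon\alpha$. The second bound is \eqref{e:main} with $\cA=\cA_\lambda$ and $\beta=0$. \QEDA

\subsection*{Proof of Theorem~\ref{t:power} (Arbitrarily Placed Traffic)}

Let $\beta=0$ and $\gamma:=p-1\in(0,1)$, and write $\|\cdot\|_p$ for the $\ell^p$ norm. Assume $\OPT_{\cA_{\lambda'}}[Q]$ is finite, and let $J$ be any larger number.

Suppose first that $\one^\top\bs h\geqslant4J$. Lemma~\ref{l:eq} gives $\bs z$ with $\one^\top\bs z\leqslant J$ and
\[
D_p(\bs h)\geqslant\lambda'\max_i\,(h_i^\gamma-z_i^\gamma)^+ .
\]
Since $\sum_i(h_i-2z_i)\geqslant\one^\top\bs h/2$, some $i$ has $h_i-2z_i\geqslant\one^\top\bs h/(2n)$. Use $1-2^{-\gamma}\geqslant\gamma/2$ and $(2n)^\gamma=e$. For this $i$,
\[
h_i^\gamma-z_i^\gamma\geqslant(1-2^{-\gamma})h_i^\gamma\geqslant\frac{\gamma}{2e}\|\bs h\|_p^\gamma .
\]
As $22>8e$, we get $D_p(\bs h)\geqslant4\lambda\|\bs h\|_p^\gamma$.

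Let $\bs x:=\bs h-\bs B\bs f$ be the result of the policy's decision at $\bs h$. Then $\|\bs x\|_p\leqslant\|\bs h\|_p$, so
\[
\|\bs h\|_p^2-\E_S\|\bs x\|_p^2\geqslant\|\bs h\|_p^{2-p}D_p(\bs h)\geqslant4\lambda\bigl(\|\bs h\|_p-4J\bigr).
\]
This also holds when $\one^\top\bs h<4J$, since the right side is then negative.

After movement and arrivals, the new queue vector $\bs q'$ satisfies $0\leqslant\|\bs q'\|_p-\|\bs x\|_p\leqslant\lambda$. Hence $Y(\bs q'):=\|\bs q'\|_p^2-2\lambda\|\bs q'\|_p\leqslant\|\bs x\|_p^2$. It follows that
\[
\E\,Y(\bs q(t+1))\leqslant\E\,Y(\bs q(t))-2\lambda\,\E\|\bs q(t)\|_p+16\lambda J .
\]
As $Y\geqslant-\lambda^2$, summing gives $\ov{\|\bs q\|_p}\leqslant8J$. Finally $Q\leqslant n^{1-1/p}\|\bs q\|_p\leqslant e\|\bs q\|_p$, so $\ov Q\leqslant22J$. \QEDA

\subsection*{Proof of Theorem~\ref{t:exact} (HD Exact Minimax Delay)}

Put $U_T(\bs q):=\one^\top\bs q$. For $t<T$ define, with $\bs P$ ranging over permutation matrices,
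\[
V_t(\bs x):=\max_{\bs P}\E\,U_{t+1}\bigl(\bs P\bs x+\bs a(t)\bigr),\qquad
U_t(\bs q):=\one^\top\bs q+\E_S\inf_{\bs f\in\cF_S(\bs q)}V_t(\bs q-\bs B\bs f).
\]
These functions grow at most linearly and so are finite.

Suppose $U_{t+1}$ is convex and nondecreasing. Then $V_t$ is convex, nondecreasing and symmetric. The set of pairs $(\bs q,\bs f)$ with $\bs f\in\cF_S(\bs q)$ is convex, so $U_t$ is convex. It is nondecreasing by Lem.~\ref{l:level}(i). By backward induction these properties hold for all $t$.

Let $\bs f^*$ be the choice of HD, and let $\bs f\in\cF_S(\bs q)$. By Lem.~\ref{l:level}(ii) and Birkhoff's theorem,
\[
V_t(\bs q-\bs B\bs f^*)\leqslant V_t\bigl(\bs M(\bs q-\bs B\bs f)\bigr)\leqslant V_t(\bs q-\bs B\bs f).
\]
So HD attains every infimum above, and its expected total is at most $U_0(\bs0)$ under any mobility. The mobility rule that attains every maximum above forces an expected total of at least $U_0(\bs0)$ on any policy. \QEDA

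\subsection*{Proof of Theorem~\ref{t:heat} (Total Heat as Minimax Backlog)}

Let $\mathcal D(\bs h):=\sum_{ij}\sigma_{ij}(h_{ij}^+)^2$. Summing along a path to $d$ bounds each $h_i^+$ by a constant times $\mathcal D(\bs h)^{1/2}$. So the differentiable function $\mathcal D(\bs h)/2-\alpha\one^\top\bs h$ is coercive, and a minimizer solves \eqref{e:poisson}. The minimizer is nonnegative, since otherwise $\bs h^+$ would be better. Multiplying \eqref{e:poisson} by any vector $\bs q$, and then by $\bs h$, gives
\begin{equation}\label{e:green}
\sum_{ij}\sigma_{ij}\,q_{ij}\,h_{ij}^+=\alpha\one^\top\bs q,\qquad \mathcal D(\bs h)=\alpha H .
\end{equation}

(i) Let $\bs P(t)$ maximize $\bs h^\top\bs P(\bs q(t)-\bs B\bs f(t))$, so that it sorts the queues in the order of $\bs h$. Uniform arrivals preserve this order. Hence $q_{ij}(t)\geqslant0$ whenever $h_{ij}>0$.

We bound the loss in $\bs h^\top\bs q$ caused by transmission and movement. Active links share no site, and sorting is at least as good as swapping the ends of any set of active links. So the loss can be bounded link by link.

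A link with $h_{ij}\leqslant0$ causes no loss. Suppose $h_{ij}>0$. If $j\neq d$, the loss is $f_{ij}h_{ij}$ without a swap and $(q_{ij}-f_{ij})h_{ij}$ with one. If $j=d$, it is $f_{ij}h_{ij}$, and $f_{ij}\leqslant q_{ij}$. In both cases it can be held to $m_{ij}h_{ij}$, where $m_{ij}:=\min\{f_{ij},q_{ij}/\vartheta_{ij}\}$.

The weights $\vartheta_{ij}\phi_{ij}$ and $\beta\rho_{ij}\phi_{ij}$ sum to one, so $m_{ij}\leqslant\phi_{ij}q_{ij}+\beta\rho_{ij}\phi_{ij}f_{ij}$. Therefore
\[
2m_{ij}h_{ij}^+\leqslant2\phi_{ij}q_{ij}h_{ij}^++\beta\rho_{ij}f_{ij}^2+(\beta\rho_{ij}\phi_{ij})\,\phi_{ij}(h_{ij}^+)^2 .
\]
The right side is nonnegative for every link, active or not. Sum it over all links, take expectations and use \eqref{e:green}. Arrivals add $\alpha H$ to $\bs h^\top\bs q$, so
\[
2\,\E\bigl[\bs h^\top\bs q(t+1)-\bs h^\top\bs q(t)\bigr]\geqslant2\alpha H-\E\bigl[2\alpha Q(t)+\beta R(t)\bigr]-\alpha H .
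\]
The last term $\alpha H$ is absent when $\beta=0$. We may assume $\ov Q<\infty$. Summing over $t$ and using \eqref{e:subseq} proves the first two claims.

If $\chi=1$, the network is interference-free and hence convex. Also $D(\bs h)\leqslant\mathcal D(\bs h)=\alpha H$, so $\Psi(\{\alpha\one\})\geqslant\alpha H$. Now apply Th.~\ref{t:converse}.

(ii) For a link that is on, $w_{ij}$ is the maximum of $2q_{ij}f-f^2/\phi_{ij}$ over $0\leqslant f\leqslant\mu_{ij}$. The weights are nonnegative, so the chosen schedule has at least $1/\chi$ of their total. Testing $f=2\chi\phi_{ij}h_{ij}^+$ and using \eqref{e:green},
\[
D(\bs q)\geqslant\frac1\chi\sum_{ij}\sigma_{ij}\bigl(4\chi\,q_{ij}h_{ij}^+-4\chi^2(h_{ij}^+)^2\bigr)=4\alpha\one^\top\bs q-4\chi\alpha H .
\]
Thus $\Psi(\{2\alpha\one\})\leqslant4\chi\alpha H$. Apply Th.~\ref{t:key} with $\epsilon=1$ and $v=0$.

By Rem.~\ref{r:orig}, the schedule of the original HD has at least $1/(2\chi)$ of the total weight. So its expected value of $G_S$ obeys the last display with $2\chi$ in place of $\chi$. The proof of Th.~\ref{t:key} uses nothing else about the policy. \QEDA

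\subsection*{Proof of Theorem~\ref{t:bundle} (Necessity of Convexity)}

Divide time into frames of $k+1$ slots. In the first $k$ slots, merge the traffic present at the start of the frame along a binary tree of nodes. Deliver it in the last slot. The graph is complete, so mobility does not obstruct this. All traffic leaves within $2(k+1)$ slots, which gives the first bound.

Under either form of HD, transmissions between sites do not increase $\|\bs q\|^2$. A delivery of size $m(t)$ empties one queue and lowers $\|\bs q\|^2$ by $m(t)^2$. With $Y(\bs q):=\|\bs q\|^2-2\alpha\one^\top\bs q$, which is bounded below,
\[
Y(\bs q(t+1))\leqslant Y(\bs q(t))+2\alpha Q(t)-m(t)^2 .
\]
If $\ov Q<\infty$, then by \eqref{e:subseq} the time average of $\E\,m(t)$ tends to $n\alpha$ along a subsequence. Jensen's inequality gives $2\alpha\ov Q\geqslant n^2\alpha^2$.

Finally, $D$ is homogeneous of degree two here. So Th.~\ref{t:key} gives $4\Psi(\{\alpha\one\})=\Psi(\{2\alpha\one\})\geqslant n^2\alpha^2$, whereas $\OPT_\alpha[2\alpha Q]\leqslant4(k+1)n\alpha^2$. \QEDA

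\subsection*{Proof of Theorem~\ref{t:pareto} (HD Approximate Pareto Optimality)}

By attainability, the right side of \eqref{e:uniform} is at most $2\epsilon\alpha Q_1+\beta R_0$. For the chosen $\beta$, this equals both $\beta(1+\delta)R_0$ and $2\epsilon\alpha(1+1/\delta)Q_1$. Both terms on the left of \eqref{e:uniform} are nonnegative, so the two bounds follow.

In the last case of the theorem, $D$ is homogeneous of degree two, and so $\Psi(\{2\alpha\one\})=4\Psi(\{\alpha\one\})$. Apply Th.~\ref{t:key} with $\epsilon=1$, and then Th.~\ref{t:converse} with $\cA=\{\alpha\one\}$. \QEDA

\end{document}
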